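\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp bound on the lower RIC in generalized orthogonal matching pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) reconstructs a sparse signal by selecting $N$
columns of the sensing matrix at a time. Chen and Ge proved that it recovers every $K$-sparse
signal within $K$ iterations if the restricted isometry constant (RIC) satisfies
$\delta_{NK+1}<1/\sqrt{K/N+1}$. We show that for $N\geq3$ the upper half of the restricted
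isometry property can be dropped, and we find the exact threshold for the lower half. If the
columns are normalized and the lower RIC satisfies
\[
\delta^-_{NK+1}\leq\frac{(N-2)^2}{5N^2-8N+4},
\]
then gOMP recovers every $K$-sparse signal within $K$ iterations. The bound does not depend on
$K$, and it is the best such bound for each $N$. For any larger constant and every large $K$,
we construct a matrix with unit columns and a $K$-sparse signal for which recovery fails.
For $N=2$ the construction shows that no positive constant suffices. In the noise case, the same
bound gives support recovery and error estimates with constants independent of $K$.
\end{abstract}

\section{Introduction}

In compressive sensing one observes
\[
y=Ax+e,
\]
where $A\in\R^{m\times n}$ is known, $e\in\R^m$ is noise, and the signal $x\in\R^n$ is
$K$-sparse, that is, $|\supp(x)|\leq K$. The task is to find $x$. It is customary to normalize
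the columns $A_i$ of $A$ to unit length. Our recovery theorems need only $\|A_i\|_2\leq1$.

Recovery guarantees are usually stated through the restricted isometry property (RIP) of
Cand\`es and Tao \cite{CT}. The restricted isometry constant (RIC) $\delta_s$ is the least
$\delta\geq0$ for which
\begin{equation}\label{rip}
(1-\delta)\|v\|_2^2\leq\|Av\|_2^2\leq(1+\delta)\|v\|_2^2
\end{equation}
for all $s$-sparse $v$. The \emph{lower RIC} $\delta_s^-$ is the least $\delta\geq0$ for which
the left inequality alone holds; see, for example, \cite{BCT}. Thus $\delta_s^-\leq\delta_s$.
The left inequality says that sparse signals can be told apart stably, and every method needs
something of this kind. The right inequality is an additional demand. It fails, for instance,
when all columns share a small common component.

Orthogonal matching pursuit (OMP) selects one column per iteration. Davenport and Wakin
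\cite{DW} showed that $K$ iterations suffice when $\delta_{K+1}<1/(3\sqrt K)$, and Mo
\cite{Mo} obtained the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$. Zhang \cite{Zh} proved
that $30K$ iterations suffice when $\delta_{31K}<1/3$. Under a lower bound alone, the results
of Temlyakov \cite{Te} give recovery after $O(K\log K)$ iterations.

Generalized OMP (gOMP) selects $N$ columns per iteration. Conditions for recovery within $K$
iterations were given by Liu and Temlyakov \cite{LT}, by Wang, Kwon and Shim \cite{WKS}, and by
Satpathi, Das and Chakraborty \cite{SDC}. Chen and Ge \cite{CG} and Wen, Zhou, Li and Tang
\cite{WZLT} reached
\begin{equation}\label{old}
\delta_{NK+1}<\frac1{\sqrt{K/N+1}}.
\end{equation}
This condition forces every iteration to find a correct index, and an example in \cite{CG}
shows that it is sharp for that purpose. For $N\geq2$, however, an iteration without a correct
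index can be made up for later. Using Zhang's method, Xu \cite{Xu} and Wang, Kwon, Li and Shim
\cite{WKLS} obtained bounds independent of $K$ for about $\max\{K,8K/N\}$ iterations, hence for
$K$ iterations when $N\geq8$. The condition stated in \cite{Xu} is $\delta_{9K}\leq1/10$ with a
spark assumption. The conditions stated in \cite{WKLS} are $\delta_{\max\{9,N+1\}K}\leq1/8$ for
stable recovery and $\delta_{7K}\leq1/8$ in the noiseless case. All these results on gOMP use
both sides of \eqref{rip}.

In this paper we determine what the left side alone guarantees. Put
\[
\theta_N=\frac{(N-2)^2}{5N^2-8N+4}.
\]
These numbers increase from $\theta_2=0$ through $\theta_3=1/25$, $\theta_4=1/13$ and
$\theta_8=9/65$ to the limit $1/5$. For $N\geq3$ we prove that
\begin{equation}\label{new}
\delta^-_{NK+1}\leq\theta_N
\end{equation}
ensures recovery of every $K$-sparse signal within $K$ iterations (Theorem \ref{main}). For
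every $N\geq2$, every larger constant and every sufficiently large $K$, we construct an
example in which gOMP does not recover the signal (Theorem \ref{sharp}). So $\theta_N$ is the
exact $K$-independent threshold for each $N$, and three is the least number of indices per
iteration for which an absolute lower bound suffices. Here sharpness concerns the final output
of the algorithm, not a single iteration. We also prove two results for noisy measurements.

Table 1 describes the algorithm. We assume $n\geq NK+1$, but not $N\leq K$.

\begin{center}
TABLE 1. The gOMP algorithm\\[4pt]
\begin{tabular}{lp{0.74\textwidth}}
\hline
\textbf{Input} & $y$, $A$, $K$, $N$ and a tolerance $\varepsilon$ (zero in the noiseless case).\\
\textbf{Initialize} & $k=0$, $\Lambda^0=\varnothing$, $x^0=0$, $r^0=y$.\\
\hline
\textbf{While} & $k<K$ and $\|r^k\|_2>\varepsilon$, increase $k$ by one and do the following.\\
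 & Let $T^k$ consist of $N$ indices $i\notin\Lambda^{k-1}$ with the largest values of
   $|\langle A_i,r^{k-1}\rangle|$, ties being broken arbitrarily.\\
 & Set $\Lambda^k=\Lambda^{k-1}\cup T^k$.\\
 & Let $x^k$ minimize $\|y-Av\|_2$ subject to $\supp(v)\subseteq\Lambda^k$.\\
 & Set $r^k=y-Ax^k$.\\
\textbf{Output} & $x^k$ and $\Lambda^k$.\\
\hline
\end{tabular}
\end{center}

Section \ref{prelim} fixes the notation and proves three lemmas. Section \ref{results} treats
exact recovery, sharpness and noise, in that order.

\section{Notations and preliminaries}\label{prelim}

For an index set $\Gamma$, we write $v_\Gamma$ and $A_\Gamma$ for the corresponding subvector
and column submatrix. A prime on a matrix or vector denotes the transpose, and $\|\cdot\|$
denotes the spectral norm. A \emph{run} for $(A,y)$ is a sequence of iterations as in Table 1,
with any choice of ties and with the stopping rule ignored. In any run $|\Lambda^k|=Nk$, and
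$A'r^k$ vanishes on $\Lambda^k$.

Except in Theorem \ref{sharp}, we assume $N\geq3$. Set
\[
\zeta=\frac1{N-1},\qquad \eta=\zeta^{-2}-1=N(N-2),\qquad
\gamma=\frac{\theta_N}{1-\theta_N}=\frac{(N-2)^2}{4N(N-1)}.
\]
Then $0<\zeta\leq1/2$ and
\begin{equation}\label{ident}
1+\zeta=N\zeta,\qquad \gamma+\frac1N=\frac{1+\zeta}4.
\end{equation}

Most of the analysis concerns a rescaled matrix, again called $A$, which satisfies
\begin{equation}\label{S}
\|Av\|_2\geq\|v\|_2\ \text{ for all }v,\qquad \|A_i\|_2^2\leq1+\gamma\ \text{ for all }i.
\end{equation}
If the original matrix has columns of norm at most one and $\delta=\delta_s^-\leq\theta_N$,
then $A_\Omega/\sqrt{1-\delta}$ satisfies \eqref{S} whenever $|\Omega|\leq s$. Dividing the
matrix and $y$ by the same positive number does not change $\Lambda^k$ or $x^k$.

The first lemma is our substitute for the upper RIP bound.

\begin{lem}\label{upper}
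If \eqref{S} holds, then $\|Av\|_2^2\leq\|v\|_2^2+\gamma\|v\|_1^2$ for every $v$.
\end{lem}

\begin{proof}
The matrix $A'A-I$ is positive semidefinite and its diagonal entries are at most $\gamma$.
Hence all its entries have magnitude at most $\gamma$.
\end{proof}

Fix a run and an index set $T$. Call the indices in $T$ correct and the others wrong. Let
$U_k=(\Lambda^k)^c$ be the set of unselected indices, and let $W_k=\Lambda^k\setminus T$ be the
set of wrong selected indices. Define
\[
\F_k(v)=\|y-Av\|_2^2-\|r^k\|_2^2-\|v_{U_k}\|_2^2+\eta\|v_{W_k}\|_2^2.
\]
For $\Phi>0$, we say that \emph{$H_k(\Phi)$ holds} if
\begin{equation}\label{H}
\F_k(v)+\frac{\|v_{U_k}\|_1^2}{\Phi}\geq0\qquad\text{for every }v.
\end{equation}
This statement becomes stronger as $\Phi$ grows. Finally, put $\chi_i=1$ for $i\in T$ and
$\chi_i=\zeta^2$ for $i\notin T$.

The next lemma, which is the main tool, carries \eqref{H} through one iteration.

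\begin{lem}\label{step}
Assume \eqref{S} and one of the following:
\begin{itemize}
\item[(a)] $t=1$ and $s=\gamma$;
\item[(b)] $H_k(\Phi)$ holds, $0<t<1$ and $s=\gamma t^2+(1-t)(1-\zeta t)/\Phi$.
\end{itemize}
Suppose that numbers $w_i$, $i\in T^{k+1}$, satisfy $\chi_i\leq w_i<t^{-2}$ and
\begin{equation}\label{weights}
\Phi^+:=\sum_{i\in T^{k+1}}(w_i-\chi_i)>0,\qquad
s\sum_{i\in T^{k+1}}\frac{w_i}{1-t^2w_i}\leq1.
\end{equation}
Then $H_{k+1}(\Phi^+)$ holds.
\end{lem}

\begin{proof}
Fix $v$. Write $U=U_k$, $W=W_k$, $g=A'r^k$, $u=v-x^k$ and $S=\|v_U\|_1$. Since $u_U=v_U$,
condition \eqref{S} gives
\[
Z:=\|Au\|_2^2-\|v_U\|_2^2\geq\|u_W\|_2^2.
\]
Also $\langle g,u\rangle=\langle g,v\rangle$, so
\[
\F_k(v)=-2\langle g,v\rangle+Z+\eta\|v_W\|_2^2.
\]
We first prove
\begin{equation}\label{mix}
\F_k(v)+2t\langle g,v\rangle+(s-\gamma t^2)S^2\geq0.
\end{equation}
In case (a) this follows from $Z\geq0$. In case (b) put $\sigma=1-\zeta t$ and
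$\rho=(1-t)/\sigma\in(0,1)$. Apply \eqref{H} to the vector $x^k+\sigma u=v-\zeta tu$ and
multiply by $\rho$. The result is
\begin{equation}\label{mix2}
0\leq-2(1-t)\langle g,v\rangle+(1-t)\sigma\Big(Z+\frac{S^2}{\Phi}\Big)
+\rho\eta\|v_W-\zeta tu_W\|_2^2.
\end{equation}
By convexity, $\rho\|a-b\|_2^2\leq\|a\|_2^2+\frac{\rho}{1-\rho}\|b\|_2^2$ for any vectors
$a,b$. Here $\frac\rho{1-\rho}=\frac{1-t}{(1-\zeta)t}$ and $\eta\zeta^2=1-\zeta^2$. So the last
term of \eqref{mix2} is at most
\[
\eta\|v_W\|_2^2+(1+\zeta)t(1-t)Z.
\]
The total coefficient of $Z$ is then $(1-t)\sigma+(1+\zeta)t(1-t)=1-t^2\leq1$, which proves
\eqref{mix}.

In the rest of the proof all sums run over $i\in T^{k+1}$. Put
\[
S_+=\|v_{U_{k+1}}\|_1,\qquad z_i=|v_i|+\frac{w_i-\chi_i}{\Phi^+}S_+ .
\]
Then $\sum z_i=S$. By the selection rule, $|g_j|\leq|g_i|$ for $j\in U_{k+1}$ and
$i\in T^{k+1}$. Hence $\langle g,v\rangle\leq\sum|g_i|z_i$. Compare $x^{k+1}$ with the vector
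obtained from $x^k$ by placing $\pm tz_i$ at each $i\in T^{k+1}$, with the sign of $g_i$.
Lemma \ref{upper} yields
\[
\|r^k\|_2^2-\|r^{k+1}\|_2^2\geq2t\langle g,v\rangle-t^2\sum z_i^2-\gamma t^2S^2.
\]
Using $1+\eta=\zeta^{-2}$ and then \eqref{mix}, we obtain
\begin{align*}
\F_{k+1}(v)&=\F_k(v)+\|r^k\|_2^2-\|r^{k+1}\|_2^2+\sum\frac{v_i^2}{\chi_i}\\
&\geq\sum\frac{v_i^2}{\chi_i}-t^2\sum z_i^2-sS^2.
\end{align*}
Two applications of the Cauchy--Schwarz inequality, the first using \eqref{weights}, give
\[
sS^2\leq\sum\Big(\frac1{w_i}-t^2\Big)z_i^2,\qquad
\frac{z_i^2}{w_i}\leq\frac{v_i^2}{\chi_i}+(w_i-\chi_i)\Big(\frac{S_+}{\Phi^+}\Big)^2.
\]
Therefore $\F_{k+1}(v)\geq-S_+^2/\Phi^+$, as required.
\end{proof}

\begin{rem}
Comparing $\|r^k\|_2$ with $\|y-Av\|_2$ for suitable $v$ is standard in the analysis of greedy
methods \cite{Zh,Xu}. Keeping an inequality valid for all $v$, and updating it by a convex
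combination, is in the spirit of Nesterov's estimate sequences \cite{Ne}. The term
$\eta\|v_{W_k}\|_2^2$ is what leads to the exact constant. It vanishes at the true signal, and it
lowers the weight of a wrong index in \eqref{weights} from $1$ to $\zeta^2$.
\end{rem}

If some iterations find no correct index, then $T\cup\Lambda^K$ may have more than $NK+1$
elements. The last lemma shows that $NK+1$ columns are still enough to exhibit a failure.

\begin{lem}\label{reduce}
Let $|T|=K$, and suppose that a run for $(A,y)$ has $T\not\subseteq\Lambda^K$. Then there are a
set $\Omega\supseteq T$ with $|\Omega|=NK+1$ and a run for $(A_\Omega,y)$ which leaves exactly
one index of $T$ unselected after $K$ iterations.
\end{lem}

\begin{proof}
The set $\Lambda^K$ contains at least $(N-1)K+1$ wrong indices. List them in order of
selection, and let $\Omega$ consist of $T$ and the first $(N-1)K+1$ of them. Suppose the last of
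these is selected in iteration $k\leq K$. Since $\Lambda^{k-1}\subseteq\Omega$, the first $k-1$
iterations are also valid for $A_\Omega$. In iteration $k$, the indices of $T^k\cap\Omega$ have
correlations at least as large in magnitude as all other unselected indices of $\Omega$. They
can therefore be completed to a valid selection of $N$ indices of $\Omega$. Continue this run
up to iteration $K$. Exactly one index of $\Omega$ remains, and it is correct because all the
wrong ones have been selected.
\end{proof}

\section{Main results}\label{results}

\subsection{Noiseless case}

We follow the deficit $k-|T\cap\Lambda^k|$, which measures how far gOMP has fallen behind the
pace of one correct index per iteration. The first theorem applies when a deficit arises, and
the second applies to the iterations after that. Define
\[
\Phi_1=4-\frac4N-N\zeta^2,\qquad
\Delta(\Phi)=1-\zeta^2+\frac{(1-\zeta)^2}{\Phi+\frac4N-1-\zeta}\quad(\Phi\geq\Phi_1).
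\]
We have $\Phi_1\geq4-\frac43-\frac34>1$. The denominator above is at least
$4-(1+\zeta)^2>0$, so $\Delta$ is decreasing and $\Delta>1-\zeta^2$.

\begin{thm}\label{first}
Assume \eqref{S}. If $T^{k+1}\cap T=\varnothing$, then $H_{k+1}(\Phi_1)$ holds.
\end{thm}

\begin{proof}
Use Lemma \ref{step}(a) with all weights equal to
\[
w=\frac1{1+N\gamma}=\frac{4(N-1)}{N^2}<1.
\]
Then $N(w-\zeta^2)=\Phi_1>0$ and $\gamma Nw/(1-w)=1$.
\end{proof}

\begin{thm}\label{later}
Assume \eqref{S}, and let $H_k(\Phi)$ hold with $\Phi\geq\Phi_1$. Put $c=|T^{k+1}\cap T|$. If
$\Phi^*:=\Phi+(1-c)\Delta(\Phi)$ is positive, then $H_{k+1}(\Phi^*)$ holds.
\end{thm}

\begin{proof}
Put
\[
\Psi=\Phi+\frac4N,\qquad t=\frac2\Psi,\qquad G=\frac{(1-\zeta)^2}{\Psi-1-\zeta}.
\]
Since $\Psi\geq4-\zeta(1+\zeta)>2$, we have $0<t<1$. Let $s$ be as in Lemma \ref{step}(b), and
set $V=(s+t^2/N)^{-1}$. By \eqref{ident},
\[
\frac\Phi V=1-(1+\zeta)t+\frac{1+\zeta}4\Psi t^2=1-\frac{1+\zeta}\Psi .
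\]
Together with the definition of $V$, this gives
\begin{equation}\label{V}
V=\Phi+1+\zeta+G>3,\qquad sV=1-\frac{t^2V}N>0,
\end{equation}
where we used $\Phi_1+1+\zeta=5-4/N-\zeta^2>3$. Since
$\sum_{i\in T^{k+1}}\chi_i=N\zeta^2+c(1-\zeta^2)$ and $\Delta(\Phi)=1-\zeta^2+G$, we also have
\begin{equation}\label{total}
\Phi^*+\sum_{i\in T^{k+1}}\chi_i=V-cG.
\end{equation}

\emph{Case 1: $V\geq N$.} Take all $w_i=V/N\geq1$. By \eqref{V}, $t^2w_i<1$ and the second
condition in \eqref{weights} holds with equality. Lemma \ref{step} gives
$H_{k+1}(\Phi^*+cG)$, which implies $H_{k+1}(\Phi^*)$.

\emph{Case 2: $V<N$.} By \eqref{total}, $c<N$. Take $w_i=1$ for the correct indices and
$w_i=\zeta^2+\Phi^*/(N-c)$ for the wrong ones. Then $\sum(w_i-\chi_i)=\Phi^*$. The mean of the
weights is $(V-cG)/N<1$, so each wrong index has weight at most $V/N$. Using \eqref{V}, we get
\begin{align*}
s\sum_{i\in T^{k+1}}\frac{w_i}{1-t^2w_i}
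&\leq\frac{sc}{1-t^2}+\frac{s(V-cG-c)}{1-t^2V/N}\\
&=1+\frac cV\left(\frac{4(1-V/N)}{\Psi^2-4}-G\right).
\end{align*}
It remains to check that $G(\Psi^2-4)\geq4(1-V/N)$. The function
\[
\frac{\Psi^2-4}{\Psi-1-\zeta}=\Psi+1+\zeta-\frac{4-(1+\zeta)^2}{\Psi-1-\zeta}
\]
increases with $\Psi$ and equals $4-\zeta^2$ at $\Psi=4-\zeta(1+\zeta)$. Therefore
\[
G(\Psi^2-4)\geq(1-\zeta)^2(4-\zeta^2)\geq(1-2\zeta)\frac4{1+\zeta}
=4\Big(1-\frac3N\Big)\geq4\Big(1-\frac VN\Big).
\]
Lemma \ref{step} now applies.
\end{proof}

Define $\Phi_{d+1}=\Phi_d+\Delta(\Phi_d)$ for $d\geq1$. Then $\Phi_d\geq d(1-\zeta^2)$. The two
theorems combine to give an estimate for the residual after $K$ iterations.

\begin{cor}\label{final}
Assume \eqref{S}. Let $|T|=K$, $\supp(x)\subseteq T$ and $d=|T\setminus\Lambda^K|\geq1$. Then
\begin{equation}\label{res}
\|r^K\|_2^2\leq\|y-Ax\|_2^2+\Big(\frac d{\Phi_d}-1\Big)\|x_{T\setminus\Lambda^K}\|_2^2 .
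\end{equation}
\end{cor}

\begin{proof}
Let $d_k=k-|T\cap\Lambda^k|$. We show by induction that $H_k(\Phi_{d_k})$ holds whenever
$d_k\geq1$. There is nothing to prove for $k=0$. Let $c=|T^{k+1}\cap T|$, and suppose that
$d_{k+1}=d_k+1-c\geq1$. If $d_k\leq0$, then $d_k=c=0$ and Theorem \ref{first} applies. Suppose
$d_k\geq1$. The increments of the sequence $(\Phi_d)$ decrease, so
\[
\Phi_{d_k}+(1-c)\Delta(\Phi_{d_k})\geq\Phi_{d_k+1-c}>0,
\]
and Theorem \ref{later} completes the induction.

Now $d_K=d$. Take $v=x$ in $H_K(\Phi_d)$, and use $x_{W_K}=0$ and
$\|x_{U_K}\|_1^2\leq d\|x_{U_K}\|_2^2$.
\end{proof}

We can now prove the recovery theorem.

\begin{thm}\label{main}
Let $N\geq3$ and $K\geq1$. Suppose that the columns of $A$ have norm at most one and
\[
\delta^-_{NK+1}\leq\frac{(N-2)^2}{5N^2-8N+4}.
\]
Then gOMP recovers every $K$-sparse signal $x$ from $y=Ax$ within $K$ iterations.
\end{thm}

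\begin{proof}
The case $x=0$ is trivial. Since $\delta_s^-$ is nondecreasing in $s$, we may assume that
$T=\supp(x)$ has exactly $K$ elements. Suppose that some run has $T\not\subseteq\Lambda^K$. Pass
to the run given by Lemma \ref{reduce}, and rescale so that \eqref{S} holds. If $i\in T$ is the
unselected index, then \eqref{res} with $d=1$ reads
\[
\|r^K\|_2^2\leq\Big(\frac1{\Phi_1}-1\Big)x_i^2<0,
\]
which is impossible.

Thus $T\subseteq\Lambda^K$ and $r^K=0$ in every run. Let $k\leq K$ be the first index with
$r^k=0$. Then $A(x-x^k)=0$, and $x-x^k$ is supported in $\Lambda^K$. As $\delta^-_{NK}<1$, we
conclude that $x^k=x$.
\end{proof}

\begin{rem}
If $K\geq N(\theta_N^{-2}-1)$, then \eqref{old} implies \eqref{new}, so Theorem \ref{main}
contains the recovery theorem of \cite{CG,WZLT}. For smaller $K$ the number in \eqref{old} is
larger than $\theta_N$, but it has to bound both sides of \eqref{rip}. For $N\geq8$ we have
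$\theta_N>1/8$, so \eqref{new} is also weaker than the condition $\delta_{(N+1)K}\leq1/8$ of
\cite{WKLS}. We do not try to lower the order $NK+1$, and we do not claim that \eqref{new}
follows from the conditions of order $9K$ and $7K$ quoted in the introduction.
\end{rem}

\begin{rem}
Theorem \ref{main} covers matrices without the RIP. Let $\tau=\theta_N/2$, and let $B$ have unit
columns and $\delta_{NK+1}\leq\tau$. A normalized random sign matrix with $O(NK\log n)$ rows has
this property with high probability \cite{BDDW}. Form $A$ by appending the row
$\sqrt\tau\,(1,\dots,1)$ to $\sqrt{1-\tau}\,B$. Then $A$ has unit columns and satisfies
\eqref{new}. A vector with $s$ equal nonzero entries shows that $\delta_s\geq\tau s-1$ for $A$.
Hence $\delta_s\geq1$ for every $s$ with $100\leq s\leq n$.
\end{rem}

Next we show that $\theta_N$ cannot be increased for any $N$, even if a fixed number of extra
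iterations is allowed.

\begin{thm}\label{sharp}
Let $N\geq2$ and $\theta_N<\delta<1$, and let $q\geq0$ be an integer. For every sufficiently
large $K$ there are a matrix $A$ with unit columns and a $K$-sparse signal $x$ such that
\[
\|Av\|_2^2\geq(1-\delta)\|v\|_2^2\qquad\text{for all }v,
\]
and every run for $(A,Ax)$ has $\supp(x)\not\subseteq\Lambda^{K+q}$.
\end{thm}

\begin{proof}
The columns will form $K+q+1$ blocks of size $N$. The algorithm will select one block per
iteration, and the last block will meet the support.

\emph{Step 1: parameters.} The number $\kappa_N=N^2/(4(N-1))$ satisfies
\[
\sqrt{\kappa_N-1}+\sqrt{\kappa_N}=\sqrt{N-1},\qquad
1-\frac1N+\frac{\kappa_N}N=\frac1{1-\theta_N}.
\]
We can therefore fix $\kappa>\kappa_N$ close to $\kappa_N$, then a large $\alpha\geq1$, and then
a small $\tau\in(0,1)$, such that
\begin{gather}
\sqrt{\kappa-1}+\frac\alpha{\alpha+1}\sqrt\kappa>\sqrt{N-1},\label{par1}\\
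\sqrt{1-\tau}-2\tau\sqrt\kappa>\sqrt{(1-\delta)\mu},\qquad
\mu:=1-\frac1N+\frac\kappa N\big((1+\tau)^2+\tau^2\big).\label{par2}
\end{gather}
Let $\ell\geq2$ be an integer, to be fixed in Step 4. The integer $M$ will be large in terms of
$\ell$.

Consider vectors $u=(u_\ell,\dots,u_M)$, with $u_j=0$ for $j<\ell$. Put
\[
b_k=k^\alpha,\quad h_k=1-\Big(1-\frac1k\Big)^\alpha,\quad R_k=\sum_{j=\ell}^kb_j^2,\quad
L_k(u)=\sum_{j=\ell}^ku_j+\tau u_k .
\]
The $h_k$ decrease, and $0<h_k\leq\alpha/k$. Define lower triangular matrices by
\[
(Yu)_k=u_{k-1},\quad (Ju)_k=h_k\sum_{j<k}u_j,\quad C=\frac1\ell\sum_{j=0}^{\ell-1}Y^j,\quad
E_0=\sqrt{\kappa-1}\,I+\sqrt\kappa\,J.
\]
Their entries do not depend on $M$. We have $\|C\|\leq1$, and each row and column of $C$ has
norm at most $\ell^{-1/2}$. Each column of $J$ has norm at most $\alpha\ell^{-1/2}$. Hardy's
inequality $\sum_k(k^{-1}\sum_{j\leq k}|u_j|)^2\leq4\|u\|_2^2$ gives $\|J\|\leq2\alpha$.

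With $S_k=\sum_{j\leq k}u_j$, summation by parts shows that
\[
2\langle u,Ju\rangle=\sum_kh_k(S_k^2-S_{k-1}^2-u_k^2)\geq-\frac\alpha\ell\|u\|_2^2.
\]
Since $0<\kappa-\sqrt{\kappa(\kappa-1)}\leq1$, it follows that
\begin{equation}\label{accr}
\kappa\|(I+J)u\|_2^2-\|E_0u\|_2^2
=\|u\|_2^2+2\big(\kappa-\sqrt{\kappa(\kappa-1)}\big)\langle u,Ju\rangle
\geq\Big(1-\frac\alpha\ell\Big)\|u\|_2^2.
\end{equation}

\emph{Step 2: the amplitudes.} In this step implied constants may depend on $\ell$ and $q$.
Define an infinite sequence $(p^*_k)_{k\geq\ell}$ by $L_k(p^*)=R_k/b_k$. Then
$p_\ell^*=b_\ell/(1+\tau)\neq0$. Subtracting consecutive equations gives, as $k\to\infty$,
\[
(1+\tau)p_k^*-\tau p_{k-1}^*=b_k-h_k\frac{R_{k-1}}{b_{k-1}}
\sim\frac{\alpha+1}{2\alpha+1}k^\alpha .
\]
The resulting recursion for $p_k^*/b_k$ contracts by a factor at most $\tau/(1+\tau)<1$. Hence
$p_k^*\sim\frac{\alpha+1}{2\alpha+1}k^\alpha$, and so $(Jp^*)_k/p^*_k\to\alpha/(\alpha+1)$. Since
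$C$ is an average of fixed length, $(CE_0p^*)_k/p_k^*$ tends to the left side of \eqref{par1}.
Choose $k_1>\ell$, independent of $M$, such that
\begin{equation}\label{ratio}
(CE_0p^*)_k\geq\sqrt{N-1}\,p_k^*>0\qquad(k\geq k_1).
\end{equation}

Put $D=(N-1)(k_1-\ell)+q+1$, and let $M>k_1+D$. Set $p_k=p_k^*$ for $k\leq M-D$ and $p_k=0$ for
$M-D<k\leq M$. Let $\nu_k=R_k/L_k(p)$. For $k\leq M-D$ we have $\nu_k=b_k$. For the last $D$
indices, $L_k(p)=R_k/b_k+O(M^\alpha)$, while $R_k/b_k$ has order $M^{\alpha+1}$. Thus
$\nu_k=b_k(1+O(1/M))>0$ for large $M$.

Define $F$ by
\[
(Fu)_k=\frac{\nu_kL_k(u)-\nu_{k-1}L_{k-1}(u)}{b_k},
\]
where the second term is absent for $k=\ell$. This matrix is lower triangular and invertible,
and
\begin{equation}\label{F}
Fp=b,\qquad \sum_{j=\ell}^kb_j(Fu)_j=\nu_kL_k(u).
\end{equation}
If every $\nu_k$ were equal to $b_k$, then $F$ would be
$I+J+\tau(I-Y)+\tau\operatorname{diag}(h_k)Y$. The actual $F$ differs from this only in the last
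$D$ rows, by entries of size $O(1/M)$. The difference has norm $O(M^{-1/2})$. So for all
sufficiently large $M$,
\begin{equation}\label{Fapprox}
\big\|F-\big(I+J+\tau(I-Y)\big)\big\|\leq\frac{2\alpha}\ell .
\end{equation}

\emph{Step 3: the matrix and the signal.} Split $n=N(M-\ell+1)$ indices into blocks
$B_\ell,\dots,B_M$ of size $N$. For $v\in\R^n$ let $(Pv)_k=N^{-1/2}\sum_{i\in B_k}v_i$, so that
$PP'=I$. Let
\[
\omega=\frac{(N-1,-1,\dots,-1)'}{\sqrt{N(N-1)}}\in\R^N,
\]
a unit vector whose entries sum to zero. Put $\lambda_k=\sqrt{N-1}\,p_k/(CE_0p)_k$ for
$k_1\leq k\leq M-D$, and $\lambda_k=0$ otherwise. By \eqref{ratio} and triangularity,
$0\leq\lambda_k\leq1$. Define $Eu\in\R^n$ by
\[
(Eu)_{B_k}=\lambda_k(CE_0u)_k\,\omega.
\]
Then $PE=0$ and $\|Eu\|_2\leq\|E_0u\|_2$. Set
\[
Q=I-P'P-EP,\qquad
\widetilde A=\begin{pmatrix}\sqrt\kappa\,FP\\ Q\\ \tau^{-1/2}E'Q\end{pmatrix},\qquad
\widetilde x=P'p+Ep.
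\]
For every $u$ we have
\begin{equation}\label{graph}
\widetilde A(P'u+Eu)=(\sqrt\kappa\,Fu,0,0).
\end{equation}
In particular, $y:=\widetilde A\widetilde x=(\sqrt\kappa\,b,0,0)$.

For $k_1\leq k\leq M-D$ we have $\widetilde x_{B_k}=(\sqrt N p_k,0,\dots,0)'$. For $k>M-D$ we
have $\widetilde x_{B_k}=0$. So $\widetilde x$ is $K$-sparse, where
\[
K:=N(k_1-\ell)+(M-D-k_1+1)=M-\ell-q .
\]
There are $K+q+1$ blocks, and $\widetilde x_{B_\ell}\neq0$.

\emph{Step 4: the lower bound and the column norms.} In this step implied constants depend only
on $N,\kappa,\alpha,\tau$. Let $u=Pv$. Since $v-P'u=Qv+Eu$,
\[
\|v\|_2^2-\|u\|_2^2=\|Qv+Eu\|_2^2
\leq\|Qv\|_2^2+\tau^{-1}\|E'Qv\|_2^2+\tau\|u\|_2^2+\|E_0u\|_2^2.
\]
Together with \eqref{accr}, this gives
\[
\kappa\|(I+J)u\|_2^2+\|Qv\|_2^2+\tau^{-1}\|E'Qv\|_2^2
\geq\Big(1-\tau-\frac\alpha\ell\Big)\|v\|_2^2.
\]
By \eqref{Fapprox} and $\|I-Y\|\leq2$, we conclude that
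\begin{equation}\label{smin}
\|\widetilde Av\|_2\geq\big(\sqrt{1-\tau}-2\tau\sqrt\kappa-O(\ell^{-1})\big)\|v\|_2 .
\end{equation}

By Step 1, $\|E_0\|=O(1)$, and every row and column of $CE_0$ has norm $O(\ell^{-1/2})$. Hence
$\|E\|=O(1)$, and every row and column of $E$ has norm $O(\ell^{-1/2})$. The columns of $Q$
therefore have squared norm $1-1/N+O(\ell^{-1/2})$. The columns of $E'Q=E'-E'EP$ have norm
$O(\ell^{-1/2})$. By \eqref{Fapprox}, each column of $F$ is within $O(\ell^{-1/2})$ of the
corresponding column of $(1+\tau)I-\tau Y$. Consequently
\begin{equation}\label{cols}
\|\widetilde A_i\|_2^2=
\begin{cases}
\mu+O(\ell^{-1/2}),& i\notin B_M,\\
\mu-\kappa\tau^2/N+O(\ell^{-1/2}),& i\in B_M.
\end{cases}
\end{equation}
Note that $\mu/(\mu-\kappa\tau^2/N)\leq1+\tau^2<(1+\tau)^2$. By \eqref{par2}, \eqref{smin} and
\eqref{cols}, we can fix $\ell$ so large that, for all sufficiently large $M$,
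\begin{equation}\label{good}
\|\widetilde Av\|_2\geq\sqrt{1-\delta}\,\max_i\|\widetilde A_i\|_2\,\|v\|_2,\qquad
\max_i\|\widetilde A_i\|_2<(1+\tau)\min_i\|\widetilde A_i\|_2 .
\end{equation}
Put $A_i=\widetilde A_i/\|\widetilde A_i\|_2$ and $x_i=\|\widetilde A_i\|_2\,\widetilde x_i$.
Then $Ax=y$, and $A$ has unit columns and the required lower bound.

\emph{Step 5: the run.} Suppose that exactly the blocks $B_j$ with $j>k$ have been selected.
This is true at the start, with $k=M$. Let $b^{(k)}$ agree with $b$ at indices at most $k$ and
vanish elsewhere. By triangularity, $u=F^{-1}(b-b^{(k)})$ vanishes at indices at most $k$, and
$P'u+Eu$ is supported on the selected blocks. By \eqref{graph},
\[
r:=y-\widetilde A(P'u+Eu)=(\sqrt\kappa\,b^{(k)},0,0).
\]
By \eqref{F}, $\langle r,\widetilde Av\rangle=\kappa\nu_kL_k(Pv)$. So for $i\in B_j$,
\[
\langle r,\widetilde A_i\rangle=\frac{\kappa\nu_k}{\sqrt N}\times
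\begin{cases}
0,& j>k,\\ 1+\tau,& j=k,\\ 1,& j<k.
\end{cases}
\]
The first line shows that $r$ is the least squares residual, for $\widetilde A$ and hence for
$A$. By the other two lines and \eqref{good}, the columns of $A$ in $B_k$ have strictly larger
correlations with $r$ than all other columns. Thus gOMP selects $B_k$ next.

After $K+q=M-\ell$ iterations the block $B_\ell$ is still unselected, although
$x_{B_\ell}\neq0$. As $M$ ranges over all large integers, so does $K=M-\ell-q$.
\end{proof}

\begin{rem}
Since $\theta_2=0$, no positive absolute bound on the lower RIC guarantees recovery in $K$
iterations when $N=2$. This does not contradict the conjecture of Xu \cite{Xu} for $N=2$, which
assumes both sides of \eqref{rip}. For $N\geq3$, Theorems \ref{main} and \ref{sharp} show that the
threshold for $\delta^-_{NK+1}$ is at least $\theta_N$ for every $K$ and tends to $\theta_N$ as
$K\to\infty$. They do not give its value for an individual $K$.
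\end{rem}

\subsection{Noise case}

Corollary \ref{final} holds for arbitrary $y$, so it also applies to $y=Ax+e$. We first consider
recovery of the support.

\begin{thm}\label{support}
Let $N\geq3$, let the columns of $A$ have norm at most one, and let
$\delta:=\delta^-_{NK+1}\leq\theta_N$. Suppose that $\|e\|_2\leq\varepsilon$, that $x$ is
$K$-sparse with support $T$, and that
\begin{equation}\label{mag}
|x_i|>\frac{2\varepsilon}{\sqrt{1-\delta}}\qquad(i\in T).
\end{equation}
Then gOMP with tolerance $\varepsilon$ stops at an iteration $k\leq K$ with
$T\subseteq\Lambda^k$. Moreover,
\[
\|x-x^k\|_2\leq\frac\varepsilon{\sqrt{1-\delta}},\qquad
T=\Big\{i:|x_i^k|>\frac\varepsilon{\sqrt{1-\delta}}\Big\}.
\]
\end{thm}

\begin{proof}
As before we may assume $|T|=K\geq1$. In any run, if $T\not\subseteq\Lambda^j$ and
$|T\cup\Lambda^j|\leq NK+1$, then
\begin{equation}\label{large}
\|r^j\|_2\geq\sqrt{1-\delta}\,\|x-x^j\|_2-\varepsilon>\varepsilon .
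\end{equation}
Suppose that $T\not\subseteq\Lambda^K$. For the run given by Lemma \ref{reduce},
Corollary \ref{final} with $d=1$ gives $\|r^K\|_2\leq\varepsilon$ once the rescaling is undone.
This contradicts \eqref{large}. Hence $T\subseteq\Lambda^K$.

Let $k$ be the first index with $T\subseteq\Lambda^k$. By \eqref{large}, the algorithm does not
stop before iteration $k$. It stops there because $\|r^k\|_2\leq\|e\|_2$. The vector $A(x^k-x)$
is the orthogonal projection of $e$ onto the span of the selected columns, which gives the error
bound. The description of $T$ follows from this bound and \eqref{mag}.
\end{proof}

\begin{rem}
The right side of \eqref{mag} is at most $\sqrt5\,\varepsilon$. The corresponding quantity in
\cite{CG} is $2\sqrt K\varepsilon/(1-\delta_{NK+1}\sqrt{K/N+1})$.
\end{rem}

With a slightly higher order, no assumption on the magnitudes is needed.

\begin{thm}\label{stable}
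Let $N\geq3$, let the columns of $A$ have norm at most one, and let
$\delta:=\delta^-_{(N+1)K}\leq\theta_N$. For every $K$-sparse $x$ and every $e$, any run for
$(A,Ax+e)$ satisfies
\[
\|r^K\|_2\leq\frac{\eta+1}{\eta-1}\|e\|_2,\qquad
\|x-x^K\|_2\leq\frac{2\eta}{\eta-1}\cdot\frac{\|e\|_2}{\sqrt{1-\delta}},
\]
where $\eta=N(N-2)\geq3$.
\end{thm}

\begin{proof}
Choose $T\supseteq\supp(x)$ with $|T|=K$, and let $\Omega=T\cup\Lambda^K$. The first $K$
iterations are also a run for $A_\Omega$, and $|\Omega|\leq(N+1)K$. Put
$X=\sqrt{1-\delta}\,\|x-x^K\|_2$, so that $X\leq\|r^K\|_2+\|e\|_2$. For $d\geq1$ we have
\[
\frac d{\Phi_d}-1\leq\frac1{1-\zeta^2}-1=\frac1\eta .
\]
Corollary \ref{final}, applied after rescaling, therefore gives
\[
\|r^K\|_2^2-\|e\|_2^2\leq\frac{X^2}\eta\leq\frac{(\|r^K\|_2+\|e\|_2)^2}\eta .
\]
This also holds if $T\subseteq\Lambda^K$, since the left side is then nonpositive. Hence
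$\|r^K\|_2-\|e\|_2\leq(\|r^K\|_2+\|e\|_2)/\eta$, which is the first estimate. The second follows
from $X\leq\|r^K\|_2+\|e\|_2$.
\end{proof}

\end{document}
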